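\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Variance Contamination in an Unknown Direction,\\ and Planted Cliques from Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian samples in which a vanishing fraction has an inflated variance along an unknown direction. Assuming the subexponential circular security of Ring-LWE, as used in fully homomorphic encryption, we find the detection boundary for efficient tests. It is the boundary of principal component analysis, and it is polynomially far from that of the likelihood ratio test once the variance exceeds~2. Under the same assumption, and for every constant $D$, a planted clique of size $D\log n$ in $G(n,1/2)$ cannot be detected in polynomial time.
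\end{abstract}

\section{Introduction}

A rare effect can often be detected from a few extreme observations. Ingster \cite{ingster} and Donoho and Jin \cite{dj} quantified this for a shift in mean. Cai, Jeng and Jin \cite{cjj} and Arias-Castro and Huang \cite{ah} did so for a change in variance. With multivariate data the affected feature is usually unknown, so the extremes have to be sought in every direction. We ask whether they are then of any use to a test that runs in reasonable time.

The model of \cite{ah}, placed in an unknown direction, is
\begin{equation}\label{model}
(1-\eps)\,\cN(0,I_d)+\eps\,\cN\big(0,\,I_d+(\sigma^2-1)vv^\top\big),
\end{equation}
where $\sigma>1$ is fixed and $v$ is drawn once, uniformly on the unit sphere. From $X_1,\dots,X_n$, iid given $v$, we test
\begin{equation}\label{problem}
\cH_0:\ \eps=0\qquad\text{versus}\qquad \cH_1:\ \eps=n^{-\beta},
\end{equation}
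in dimension $d=n^{\delta+o(1)}$, with $\beta,\delta\in(0,1)$ fixed. Two tests serve as benchmarks:
\begin{itemize}
\item The \emph{covariance test} rejects when the top eigenvalue of $\frac1n\sum_iX_iX_i^\top$ is large.
\item The \emph{extremes test} rejects when some signed sum of $d$ observations is long. It requires an exhaustive search.
\end{itemize}

Computational lower bounds for a hidden set of shifted observations, and for the closely related problem of sparse PCA, have been obtained by assuming that planted clique or one of its variants is hard \cite{br,bb}. That assumption \cite{jerrum,aks} is supported by lower bounds for restricted algorithms, such as \cite{sos}. We know of no earlier derivation of it from a lattice assumption, at any clique size that is statistically detectable; see \cite{abikn} for its place in cryptography. Lattice assumptions do give hardness for hidden directions in which the distribution is nearly periodic \cite{brst,gvv}, and it was suggested in \cite[Remark 1.3]{dkpp} that LWE may not be the right starting point for other distributions. The alternative \eqref{model} is smooth and unimodal, and its signal lies in the tails.

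Set
\[
\beta_{\rm eff}=\frac{1-\delta}2,\qquad \beta^*=(1-\delta)\max\Big\{\frac12,\ 1-\frac1{\sigma^2}\Big\}.
\]
There are three cases:
\begin{itemize}
\item[(a)] \emph{Easy} ($\beta<\beta_{\rm eff}$): the covariance test is asymptotically powerful.
\item[(b)] \emph{Hard} ($\beta_{\rm eff}<\beta<\beta^*$, which requires $\sigma^2>2$): the extremes test is asymptotically powerful, but every efficient test is asymptotically powerless under the circular Ring-LWE assumption.
\item[(c)] \emph{Impossible} ($\beta>\beta^*$): every test is asymptotically powerless.
\end{itemize}
The lower bound in (b), Theorem~\ref{thm:main}, is our main result. The other claims follow by standard methods. The same proof shows that the minimax sample size for sparse PCA is not attainable efficiently (Corollary~\ref{cor:pca}).

The reduction also yields the hardness of planted clique itself at size $D\log n$, for every constant $D$ (Theorem~\ref{thm:clique}). Cliques of logarithmic size are the ones used in \cite{jp,hk}. We do not reach the size $n^{1/2-o(1)}$ of the full conjecture.

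The idea is as follows. A Ring-LWE key of length nearly $\log^2 n$ can be cut into pieces of $o(\log n)$ bits, each of which decrypts one symbol of a message, provided that a noise term is guessed correctly. A correct guess has probability $n^{-c}$, with $c$ small, while the message has $A\log n$ bits, with $A$ large. We create one coordinate for each possible value of each piece, so that the key singles out a hidden set of coordinates. Circular security lets us choose the message as a function of this set, and so push all of its coordinates into the tail at once.

\section{The likelihood ratio test}

A test is asymptotically powerless if the sum of its two error probabilities has limit inferior at least~1, and asymptotically powerful if that sum tends to~0. If $\varrho$ is the inner product of two independent uniform unit vectors in $\bbR^d$, its moments are at most those of $\cN(0,1/d)$. Hence
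\begin{equation}\label{overlap}
\E\, e^{u\varrho^2}\le(1-2u/d)^{-1/2},\qquad 0\le u<d/2.
\end{equation}

\begin{thm}
For the problem \eqref{problem}, every test is asymptotically powerless when $\beta>\beta^*$.
\end{thm}

\begin{proof}
Let $g$ be the density of $\cN(0,\sigma^2)$ relative to $\cN(0,1)$, and define $T>0$ by $\eps g(T)=1$. Then $e^{-T^2/2}\asymp n^{-\beta/(1-1/\sigma^2)}$, so $n(\eps^2+e^{-T^2/2})\le dn^{-3c}$ for some $c>0$. Mark an observation if it is contaminated and $|\ip{X_i}v|>T$. With probability tending to~1 there are at most $dn^{-c}$ marked observations, and all of them have $|\ip{X_i}v|\le\log n$. Condition on this event and on the marked set. The second moment of the likelihood ratio is the expectation, over $\varrho=\ip v{v'}$, of a product with one factor per observation.

An unmarked observation has a symmetric law along $v$. Its chi-squared divergence from $\cN(0,1)$ is $O(T)(\eps^2+e^{-T^2/2})$, because $g^2$ times the normal density is monotone on $[0,T]$. By the Hermite expansion, its factor is at most $1+\varrho^2dn^{-1-c}$.

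For a marked observation and $|\varrho|\le1/2$, Mehler's formula and symmetry bound the factor by
\[
(1-\varrho^2)^{-1/2}\cosh\big(\varrho\log^2n/(1-\varrho^2)\big)\le\exp(2\varrho^2\log^4n).
\]
The last bound also holds for $|\varrho|>1/2$, since the relative density is at most $\exp(\log^2n)$. The whole product is thus at most $\exp(o(d)\varrho^2)$, and by \eqref{overlap} the second moment tends to~1.
\end{proof}

\section{Efficient tests}

\subsection{The assumption}

Let $N$ be a power of two, $q$ a prime, and $\cR=\bbZ_q[\mathsf x]/(\mathsf x^N+1)$. A key is a random element $w\in\cR$. An \emph{encryption} of $m\in\cR$ is a pair $(f,\,fw+e+m)$, where $f$ is uniform on $\cR$ and the error $e$ is drawn independently from a fixed law on polynomials with coefficients in $[-N,N]$. Let $b_1,\dots,b_I$ be the binary digits of the coefficients of $w$. The \emph{evaluation key} consists of independent encryptions of $2^lb_i$ and $-2^lb_iw$, for all $i$ and $0\le l<\lceil\log_2q\rceil$.

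\begin{asm}[Circular Ring-LWE]
There is $\kappa\in(1/2,1)$ with the following property. For every integer $C\ge200$ and all large $N$, there are a prime $q\equiv1\pmod{2N}$ in $[N^C,N^{2C}]$, a key law and an error law, such that no circuit of size $2^{N^\kappa}$ distinguishes the evaluation key, together with any number of encryptions of~$0$, from uniformly random pairs with advantage above $2^{-N^\kappa}$.
\end{asm}

Without the evaluation key this is the Ring-LWE problem of \cite{lpr}, which for suitable laws is supported by a quantum reduction from worst-case problems on ideal lattices. The evaluation key is the ring version of the encryption scheme of \cite{gsw}, applied to the bits of its own key, as in bootstrapping \cite{gentry,fhew,tfhe}. Its security is a customary additional assumption, surveyed in \cite{mv}, for which no worst-case reduction is known. Known attacks take time $2^{N^{1-o(1)}}$.

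Fix $r\in(1,2\kappa)$. We call a procedure \emph{efficient} if it is a randomized circuit of size $\exp(O(\log^rn))$. This includes every polynomial-time procedure. Real inputs are read to polynomially many digits. We describe our reductions in real arithmetic. They involve only linear algebra, elementary functions, one-dimensional integrals and simple sampling steps, and can be carried out in polynomial size with total variation error below any fixed power of $1/n$.

\subsection{Messages to a hidden set}

Fix $c\in(0,1)$ and $A\ge1$. Let $L$ be the largest power of two not exceeding $c\log n/(30\log\log n)$, let $Q$ be a prime in $[n^{A/L},2n^{A/L}]$, and put $\bbF=\bbZ_Q$. For large $n$,
\begin{equation}\label{sizes}
(\log n)^L\le n^{c/30},\qquad L<Q\le(\log n)^{61A/c},\qquad Q^L\le n^{2A}.
\end{equation}
The indices $i\in[L]$ are called \emph{slots}. For $t<L$, a \emph{codeword} is the vector of values at $1,\dots,L$ of a uniformly random polynomial over $\bbF$ of degree less than $t$. Any $t$ of its coordinates are uniform. Let $\zeta\in\bbF^L$ be a codeword with probability $p$, and uniform otherwise. Then for $U\subset[L]$,
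\begin{equation}\label{zeta}
\P(\zeta_U=0)=p\,Q^{-\min(|U|,t)}+(1-p)\,Q^{-|U|}.
\end{equation}

We define two oracles. A query is a circuit of polynomial size computing a map $m:[k]^L\to\bbF^L$, and an answer is an array $z\in\bbF^{L\times k}$. The \emph{null oracle} returns a uniform array. The \emph{planted oracle} holds a secret $S\in[k]^L$. It draws a fresh $\zeta$ and returns
\[
z[i,S_i]=m(S)_i+\zeta_i,\qquad i\in[L],
\]
with all other entries independent and uniform.

\begin{prp}\label{prp:oracle}
Under the Assumption, there are $k=n^{o(1)}$, $p\ge n^{-c}$, $t<L$ with $Q^t\le n^c$, and a law for $S$, such that an efficient procedure making polynomially many adaptive queries distinguishes the two oracles with advantage at most $n^{-\omega(1)}$.
\end{prp}

Step 1 of the proof is the usual bootstrapping argument \cite{gentry,fhew,tfhe}; that it yields encryptions of arbitrary functions of the key was noted in \cite{bhhi}. Step 2 uses the slots of \cite{sv} and the passage to a subring of \cite{ghps}. Step 3 is in the spirit of \cite{ds}.

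\begin{proof}
Take $b\in(r/\kappa,2)$ and a power of two $N\asymp\log^bn$, so that efficient procedures have size less than $2^{N^\kappa}$. Put
\[
C=\lceil200A/c\rceil,\quad k=q^{N/L},\quad t=\lceil39L/C\rceil,\quad B=N^{11},\quad p=(2B+1)^{-L},
\]
with $q$ as in the Assumption. The stated bounds on $k$, $p$ and $Q^t$ follow from \eqref{sizes} and $b<2$. We answer queries, in polynomial size, from an input that is either an evaluation key with encryptions of $0$ or a list of uniform pairs. Steps 1--4 treat the first case, conditionally on $w$ and the evaluation key.

\medskip\noindent\emph{Step 1: functions of the key.}
The \emph{phase} of a pair $\gamma=(f,g)$ is $g-fw$. Errors are measured by their largest coefficient. Write $f=\sum_l2^lf_l$ and $g=\sum_l2^lg_l$, where $f_l,g_l$ have coefficients in $\{0,1\}$. Multiply the encryption of $2^lb_i$ by $g_l$, multiply that of $-2^lb_iw$ by $f_l$, and sum over $l$. The result has phase $b_i(g-fw)$, up to an error of at most $2N^2\lceil\log_2q\rceil\le N^3$. Applying this to $\gamma_1-\gamma_0$ and adding $\gamma_0$ gives a pair ${\rm Sel}_i(\gamma_0,\gamma_1)$ whose phase is that of $\gamma_{b_i}$, up to $N^3$.

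Now take any known additive map $\ell:\cR\to\bbZ_q^2$ and any table $h:\bbZ_q^2\to\cR$. Write $\ell(w)=\sum_ib_i\ell_i$ with known $\ell_i$, and set
\[
\gamma_{I,u}=(0,h(u)),\qquad \gamma_{i-1,u}={\rm Sel}_i(\gamma_{i,u},\gamma_{i,u+\ell_i}),\qquad u\in\bbZ_q^2.
\]
Then $\gamma_{0,0}$ has phase $h(\ell(w))$, up to $IN^3\le N^5$. Call this a lookup.

Represent a bit by a pair whose phase has its constant coefficient within $N^5$ of the bit times $\lfloor q/2\rfloor$. That coefficient is a known affine function of $w$. So a lookup represents any gate applied to two represented bits, with no growth in error. Lookups also represent the bits of $w$. We can therefore evaluate any circuit of polynomial size on $w$. If its output is an element of $\cR$, one more lookup per output bit and a sum give a pair with that phase, up to $N^7$. Finally add a fresh encryption of $0$. The error is now at most $2N^7$, and the first component is uniform, whatever the circuit.

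\medskip\noindent\emph{Step 2: local decryption.}
Let $\mathsf y=\mathsf x^{N/L}$ and let $\cR'=\bbZ_q[\mathsf y]/(\mathsf y^L+1)\subset\cR$. The polynomial $\mathsf y^L+1$ has $L$ roots $\xi_1,\dots,\xi_L$ in $\bbZ_q$, and an element of $\cR'$ may take arbitrary values at them. Write $w=\sum_{0\le l<N/L}\mathsf x^lw_l$ with $w_l\in\cR'$, and define
\[
S_i=(w_l(\xi_i))_{l}\in\bbZ_q^{N/L},
\]
a set that we identify with $[k]$. Let $\pi:\cR\to\cR'$ keep the monomials that are powers of $\mathsf y$. It is $\cR'$-linear. To a pair $\gamma=(f,g)$ associate the array
\[
\gamma[i,\alpha]=\pi(g)(\xi_i)-\sum_l\pi(f\mathsf x^l)(\xi_i)\,\alpha_l,\qquad i\in[L],\ \alpha\in[k].
\]
Then $\gamma[i,S_i]=\pi(g-fw)(\xi_i)$. By Step 1, for any circuit $u:[k]^L\to\bbZ_q^L$ of polynomial size we can produce an array with
\begin{equation}\label{local}
\gamma[i,S_i]=u(S)_i+e(\xi_i),\qquad i\in[L],
\end{equation}
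where $e\in\cR'$ has $L$ coefficients, each at most $2N^7$ in absolute value.

\medskip\noindent\emph{Step 3: the other entries.}
The \emph{differences} of an array are its entries at $(i,\alpha)$, $\alpha\ne S_i$, minus its entry at $(i,S_i)$. Draw a uniform array $\rho$, apply \eqref{local} with $u(S)_i=\rho[i,S_i]$, and form $\gamma-\rho$. Its entry at $(i,S_i)$ is $e(\xi_i)$. Its differences are uniform, because those of $\gamma$ depend only on $f$, which is independent of $\rho$. They may, however, be correlated with $e$. Add $e'(\xi_i)$ to all entries of row $i$, where $e'\in\cR'$ has independent uniform coefficients in $[-N^9,N^9]$. Call the result a blank.

Whatever $e$ is, the law of $e+e'$ dominates one half of the uniform law on polynomials with coefficients bounded by $N^9-2N^7$. So the law of a blank is a mixture, with weight $1/2$ on a component in which the differences are uniform and independent of the error.

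Add $N$ independent blanks to the array in \eqref{local}. Except with probability $2^{-N}$, one of them comes from that component. The differences of the sum are then uniform and independent of its total error, which is at most $B$. Now guess the total error, uniformly among the $(2B+1)^L$ possibilities, and subtract the value of the guess at $\xi_i$ from row $i$. Up to total variation $2^{-N}$, we have an array with entries
\begin{equation}\label{clean}
u(S)_i+\Delta(\xi_i)\quad\text{at }(i,S_i),
\end{equation}
and independent uniform entries elsewhere. Here $\Delta$ has coefficients bounded by $2B$, and $\P(\Delta=0)=p$ exactly.

\medskip\noindent\emph{Step 4: wrong guesses.}
We claim that there are nonzero $\lambda_1,\dots,\lambda_L\in\bbZ_q$ such that every $\Delta\ne0$ with coefficients bounded by $2B$ satisfies
\begin{equation}\label{hits}
\#\big\{i:\ \Delta(\xi_i)\in\lambda_i\cdot\{-Q,\dots,Q\}\big\}\le t.
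\end{equation}
Multiplication by $\Delta$ on $\bbZ[\mathsf y]/(\mathsf y^L+1)$ has a nonzero determinant, since $\mathsf y^L+1$ is irreducible over the rationals. This determinant is at most $(2BL)^L\le N^{13L}$ in absolute value. It is divisible by $q^s$ if $\Delta$ vanishes at $s$ of the $\xi_i$, so $s\le13L/C$. For independent uniform $\lambda_i$, each of the remaining slots is counted in \eqref{hits} independently, with probability at most $2Q/(q-1)\le N^{-C/2}$. The probability that some $\Delta$ has $26L/C$ or more such slots is at most $(4B+1)^L2^LN^{-13L}<1$. This proves the claim. We fix such $\lambda_i$ in the circuit.

To answer a query $m$, identify $\bbF$ with $\{0,\dots,Q-1\}$ and produce \eqref{clean} with $u(S)_i=\lambda_im(S)_i$. In row $i$, replace an entry of the form $\lambda_is$, $s\in\bbF$, by $s$, and replace any other entry by a fresh uniform element of $\bbF$. Then draw a codeword and add its $i$th coordinate to all entries of row $i$.

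The entries away from $S$ remain independent and uniform. If $\Delta=0$, the entries on $S$ equal $m(S)$ plus the codeword. If $\Delta\neq0$, then by \eqref{hits} all but at most $t$ of them were replaced by fresh uniform elements, and the codeword makes the rest uniform. Thus we have simulated the planted oracle, with error $2^{-N}=n^{-\omega(1)}$ per query.

\medskip\noindent\emph{Step 5: uniform input.}
If the input pairs are uniform, the fresh pair added in Step 1 makes $\gamma$ independent of $\rho$. Each blank is then a uniform array, independent of the past, and so is the answer. This is the null oracle. The Assumption now gives the result.
\end{proof}

\subsection{Planting a likelihood ratio}

We next turn messages into observations. Consider a vector $x$ with polynomially many coordinates, each assigned an \emph{address} in $[L]\times[k]$. Under the reference law the coordinates are iid, either fair bits or standard normal. Densities and norms refer to this law. A coordinate is \emph{live} if its address is $(i,S_i)$ for some $i$.

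A function $R$ of the live coordinates has a Hoeffding decomposition $R=\sum_{U\subset[L]}R_U$. Here $R_U$ depends only on the live coordinates of the slots in $U$, and averages to zero over those of any one of these slots. Write $R_{\le t}$ and $R_{>t}$ for the sums over $|U|\le t$ and $|U|>t$, and put $j=\lceil2/c\rceil$. The next lemma selects an entry from a shared random table, as in channel simulation \cite{hjmr}.

\begin{lem}\label{lem:plant}
Suppose that the $R_U$ are computed from $(S,x)$ by a circuit of polynomial size, and that for some $M_0\ge1$,
\[
\|\min(R,0)\|_j\le M_0,\qquad \|R_U\|_j\le M_0\,Q^{|U|/3}\quad\text{for all }U.
\]
For $0<\eps\le n^{-5c}/M_0$, one query produces a vector $x$ with the following properties. Under the null oracle, $x$ has the reference law. Under the planted oracle, its density is within $2n^{-2}$ of $1+\eps R_{>t}$ in $L^1$, and equals $1$ if $R=0$.
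\end{lem}

\begin{proof}
For each coordinate draw a table of $Q$ iid values from the reference law, indexed by $\bbF$. For $m\in\bbF^L$, let $\tau(m)$ be the vector of live coordinates obtained by reading the tables of slot $i$ at position $m_i$. Put
\[
\tilde R=R+\sum_{|U|>t}\frac{R_U}{Q^{|U|-t}-1},\qquad \bar R=Q^{-L}\sum_m\tilde R(\tau(m)),\qquad M=\frac{pQ^{-t}}\eps.
\]
The weights
\begin{equation}\label{weights}
Q^{-L}\Big(1+\frac{\tilde R(\tau(m))-\bar R}M\Big),\qquad m\in\bbF^L,
\end{equation}
sum to one. Our query is the circuit that, given $S$, samples $m$ from their normalized positive part. The tables and the random bits are written into the circuit, whose size is polynomial by \eqref{sizes}. Given the answer $z$, a coordinate with address $(i,\alpha)$ takes the value in its table at position $z[i,\alpha]$.

Under the null oracle $z$ is independent of the tables, so $x$ has the reference law. Under the planted oracle, $z$ depends on the query only through $m$. The coordinates that are not live are therefore independent of the others and have the reference law, and the live ones are $\tau(m+\zeta)$.

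Suppose first that we use the signed weights \eqref{weights}. For a fixed $z'\in\bbF^L$,
\[
\E\big[\tilde R_U(\tau(z'-\zeta))\mid\tau(z')=x\big]=\P(\zeta_U=0)\,\tilde R_U(x),
\]
because a slot in $U$ with $\zeta_i\ne0$ reads an independent table entry. The same identity with $\zeta$ uniform applies to $\bar R$. By \eqref{zeta}, the density of the live coordinates is
\[
1+\frac pM\sum_{|U|>t}\big(Q^{-t}-Q^{-|U|}\big)\tilde R_U=1+\eps R_{>t}.
\]

It remains to bound the negative part of the weights. We have $\|\tilde R-R\|_j\le2^{L+1}Q^tM_0$. The Marcinkiewicz--Zygmund inequality says that an average of $Q$ iid centered variables has $L^j$ norm at most $C_jQ^{-1/2}$ times that of one of them. Applying it conditionally to each slot of $U$ in turn gives
\[
\|\bar R\|_j\le2\sum_U(C_jQ^{-1/2})^{|U|}\|R_U\|_j\le2^{L+1}M_0
\]
for large $n$. So $W=|\min(\tilde R(\tau(0)),0)|+|\bar R|$ satisfies $\|W\|_j\le n^{2c}M_0\le n^{-c}M$. The expected negative mass of \eqref{weights} is at most $\E(W/M-1)_+\le\E(W/M)^j\le n^{-2}$. Passing to the normalized positive part changes the weights by twice the negative mass in $\ell^1$.
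\end{proof}

\subsection{The detection boundary}

Lemma~\ref{lem:plant} omits the low-order part $R_{\le t}$ of the likelihood ratio. This is harmless when $\beta>1/2$. To reach $\beta_{\rm eff}$ we replace that part by a substitute, and hide the discrepancy with a random rotation.

\begin{lem}\label{lem:rot}
Let $(a_i,y_i)$, $i\le n$, be independent, with $y_i\sim\cN(0,I_{d'})$ independent of $a_i$. For each $a$, let $G_i(a,\cdot)$ be orthogonal to the affine functions under $\cN(0,I_s)$. Let $O$ be a uniformly random $d'\times s$ matrix with orthonormal columns, and put $V=\sum_i\E\, G_i(a_i,O^\top y_i)^2$. If $s^2V=o(d')$, then
\[
\E_O\prod_i\big(1+G_i(a_i,O^\top y_i)\big)\to1\quad\text{in }L^2.
\]
\end{lem}

\begin{proof}
The mean is $1$. Let $O'$ be an independent copy of $O$. The canonical correlations of $O^\top y_i$ and $O'^\top y_i$ are at most $\|O^\top O'\|_F$, and $G_i(a,\cdot)$ has only Hermite components of degree at least~2. Hence
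\[
\big|\E\big[G_i(a_i,O^\top y_i)\,G_i(a_i,O'^\top y_i)\mid O,O'\big]\big|\le\|O^\top O'\|_F^2\ \E\, G_i^2.
\]
The second moment is therefore at most $\E\exp(V\|O^\top O'\|_F^2)$. By Jensen's inequality over the $s^2$ entries and \eqref{overlap}, this is at most $(1-2s^2V/d')^{-1/2}\to1$.
\end{proof}

\begin{thm}\label{thm:main}
Under the Assumption, every efficient test for the problem \eqref{problem} is asymptotically powerless when $\beta>(1-\delta)/2$. The same holds if, under $\cH_1$, the observations are independent given $v$ with
\begin{equation}\label{shift}
X_i\sim(1-\eps)\,\cN(0,I_d)+\tfrac\eps2\,\cN(\mu_iv,I_d)+\tfrac\eps2\,\cN(-\mu_iv,I_d),
\end{equation}
uniformly over $\mu_i^2\le D\log n$, for any fixed $D$.
\end{thm}

\begin{proof}
The model \eqref{model} is obtained from \eqref{shift} by drawing the $\mu_i$ iid from $\cN(0,\sigma^2-1)$. Then $\max_i\mu_i^2\le3\sigma^2\log n$ with probability tending to~1, so it suffices to treat \eqref{shift}. Let $c$ be small in terms of $\beta$ and $\delta$, and take $A=3jD+3$. The constants in $O(c)$ and $O(L)$ below are absolute.

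We work in $\bbR^{Lk}$, with one standard normal coordinate per address. Let $v_0$ be the unit vector equal to $1/\sqrt L$ on the live coordinates, and put $a=\ip x{v_0}$. Draw a guess $\alpha_0$ for $S_1$ uniformly from $[k]$. For now suppose that it is correct. We describe one observation and drop the index $i$.

\medskip\noindent\emph{The target.}
With $\theta=\mu/\sqrt L$, the density of a contaminated observation is
\[
R=e^{-\mu^2/2}\cosh(\mu a)=\frac12\sum_\pm\ \prod_{\iota\text{ live}}e^{\pm\theta x_\iota-\theta^2/2}.
\]
Its component $R_U$ is obtained by restricting the product to the slots in $U$ and subtracting $1$ from each factor. Since $2e^{j\theta^2}\le Q^{1/3}$, we have $\|R_U\|_j\le Q^{|U|/3}$. In particular $\|R_{\le t}\|_2\le2^LQ^t\le n^{2c}$.

For a function $G$ on $\bbR^{Lk}$, write
\[
\cB G(y)=\E\,G(x+y)=\E\big[G(x)e^{\ip xy-|y|^2/2}\big].
\]
Expanding $\sum_{s\le t}\binom Ls(e^{\pm\mu u/L}-1)^s$ gives, for $u\in\bbR$,
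\begin{equation}\label{low}
\cB R_{\le t}(uv_0)=\sum_{s=0}^t\eta_s\cosh(\omega_su),\qquad \omega_s=\frac{s\mu}L,\quad\sum_s\eta_s=1,\quad\sum_s|\eta_s|\le3^L.
\end{equation}
Also $e^{j\omega_s^2}\le e^{jt\theta^2}\le n^c$. We reproduce the Taylor series of \eqref{low} in two parts.

\medskip\noindent\emph{Degrees at least $L$.}
The function $f_\nu(x)=(x-\nu)e^{\nu x-\nu^2/2}$ on $\bbR$ has mean zero and transform $ye^{\nu y}$. For $|\nu|\le|\theta|$ it has $\|f_\nu\|_j\le e^{j\nu^2}\log n$. Set
\[
F^\omega=L^{L/2}\int_0^\omega\frac{(\omega-\omega')^{L-1}}{(L-1)!}\prod_{\iota\text{ live}}f_{\omega'/\sqrt L}(x_\iota)\,d\omega',\qquad F=\frac12\sum_s\eta_s\big(F^{\omega_s}+F^{-\omega_s}\big).
\]
By Taylor's formula, $\cB F^\omega(uv_0)=e^{\omega u}-\sum_{l<L}(\omega u)^l/l!$. The only Hoeffding component of $F$ is the one with $U=[L]$. By \eqref{sizes}, $\|F\|_j\le n^c(\log n)^{O(L)}=n^{O(c)}$.

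\medskip\noindent\emph{Degrees below $L$.}
Let $\ell(y)=\sqrt L\,y_{(1,\alpha_0)}$, so that $\ell(v_0)=1$. For even $l\ge2$ put
\[
P_l(y)=\frac l2\,\ell(y)^{l-2}|y|^2-\frac{l-2}2\,\ell(y)^l.
\]
This polynomial is homogeneous of degree $l$ and can be written down without knowing the rest of $S$. Nevertheless $P_l(v_0)=1$ and $\nabla P_l(v_0)=lv_0$. Replace each power of a coordinate by the monic Hermite polynomial of the same degree, obtaining $H_l$ with $\cB H_l=P_l$. Set
\[
H=\sum_{2\le l<L,\ l\text{ even}}\Big(\sum_s\eta_s\frac{\omega_s^l}{l!}\Big)H_l.
\]
Then $H$ is orthogonal to the affine functions, and $\|H\|_j\le k(\log n)^{O(L)}=n^{O(c)}$.

\medskip\noindent\emph{The discrepancy.}
Let $G=F+H-(R_{\le t}-1)$, so that $\|G\|_2\le n^{O(c)}$. By construction $\cB G(uv_0)=0$ for all $u$. Moreover $\nabla\cB G(uv_0)$ is parallel to $v_0$. For $H$ this follows from $\nabla P_l(v_0)=lv_0$, and for $F$ and $R_{\le t}$ it holds because they are symmetric functions of the live coordinates. Uniqueness of Laplace transforms gives
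\begin{equation}\label{orth}
\E[G\mid a]=0,\qquad \E\big[G\cdot(x-av_0)\mid a\big]=0.
\end{equation}

\medskip\noindent\emph{The reduction.}
With probability $1/2$, apply Lemma~\ref{lem:plant} to $R+F$ with parameter $2\eps$. Its conditions hold with $M_0=n^{O(c)}$. We instruct the query to use the zero function instead whenever $S_1\ne\alpha_0$. With probability $1/2$, sample from the density $1+2\eps H$ by rejection, clipping $2\eps H$ to $[-1,1]$. The clipping costs $O(\E|2\eps H|^j)=O(n^{-2})$ in $L^1$. Generate $n$ observations in this way, append independent standard normal coordinates up to dimension $d$, and apply one uniformly random rotation to all of them.

Under the planted oracle with $S_1=\alpha_0$, each observation has, before padding, a density within $O(n^{-2})$ of
\[
1+\eps(R_{>t}+F+H)=(1-\eps+\eps R)+\eps G.
\]
The product of these signed densities is within $O(1/n)$ in $L^1$ of the true joint density. Condition on the image $v$ of $v_0$, which is uniform on the sphere. The rotation maps the orthogonal complement of $v_0$ in $\bbR^{Lk}$ to a uniformly random frame in $v^\perp$. Apply Lemma~\ref{lem:rot} under the law \eqref{shift}, with $d'=d-1$ and $s=Lk-1$, to the functions $\eps G/(1-\eps+\eps R)$. The denominator depends only on $a$ and is at least $1/2$, so \eqref{orth} gives the required orthogonality, and
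\[
s^2V\le n^{1-2\beta+O(c)}=o(d)
\]
for small $c$. Hence the output is within $o(1)$ of \eqref{shift} in total variation.

Under the null oracle the densities are within $O(n^{-2})$ of $1+\eps H$. Lemma~\ref{lem:rot}, with $d'=d$ and trivial $a_i$, shows that the output is within $o(1)$ of $\cH_0$. Under the planted oracle with $S_1\ne\alpha_0$, the output has the same law as under the null oracle.

A test whose rejection probabilities under $\cH_1$ and $\cH_0$ differ by $\Gamma$ thus distinguishes the oracles with advantage $(\Gamma+o(1))/k$. Since $k=n^{o(1)}$, Proposition~\ref{prp:oracle} forces $\Gamma\to0$.
\end{proof}

For sparse PCA in dimension $n$, with sparsity $s$ and a fixed spike, an exhaustive search succeeds with $O(s\log n)$ observations \cite{br}.

\begin{cor}\label{cor:pca}
Fix $\lambda,D>0$ and $\delta\in(0,1)$, and let $s=n^\delta$. Let $u\in\bbR^n$ have iid entries equal to $\pm1/\sqrt s$ with probability $s/2n$ each, and to $0$ otherwise. Under the Assumption, every efficient test of $\cN(0,I_n)$ against $\cN(0,I_n+\lambda uu^\top)$ based on $d=\lceil Ds\log n\rceil$ observations is asymptotically powerless.
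\end{cor}

\begin{proof}
Under the alternative, the $n\times d$ data matrix is $\sqrt\lambda\,ug^\top$ plus standard Gaussian noise, with $g\sim\cN(0,I_d)$. Given $|g|$, its rows follow \eqref{shift} with $v=g/|g|$, $\beta=1-\delta$ and $\mu_i^2=\lambda|g|^2/s$. The last quantity is $O(\log n)$ with probability tending to~1.
\end{proof}

\subsection{Planted cliques}

The queries in Proposition~\ref{prp:oracle} may be adaptive. This allows an observation that has been contaminated to join the hidden set for later observations, and the result is a clique.

\begin{thm}\label{thm:clique}
Fix $D>0$. Under the Assumption, every efficient test is asymptotically powerless for distinguishing $G(n,1/2)$ from $G(n,1/2)$ with a clique planted on $K=\lceil D\log n\rceil$ uniformly chosen vertices.
\end{thm}

Exhaustive search finds cliques of this size in time $\exp(O(\log^2n))$. If the Assumption holds for every $\kappa<1$, the theorem rules out time $\exp(\log^rn)$ for every $r<2$.

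\begin{proof}
Take $c=1/20$ and $\eps=n^{-2/3}$, and choose $A$ so large that $2^{\lceil K/L\rceil}\le Q^{1/3}$. Divide the vertices into $K$ parts of nearly equal size. Assign the parts to the slots cyclically. Within a part assigned to slot $i$, give the vertices the addresses $(i,1),\dots,(i,k)$ cyclically. Whatever $S$ is, each part contains $n^{1-o(1)}$ live vertices.

We add the vertices one at a time. For each new vertex, Lemma~\ref{lem:plant} generates the vector $x$ of its edges to the earlier vertices. Some vertices are declared \emph{selected}, by the following rule. A new vertex is \emph{active} if it is live and no earlier vertex of its part is selected. For an inactive vertex we use the zero function in Lemma~\ref{lem:plant}. For an active one we use
\[
R(x)=\prod_{\iota\text{ selected}}2x_\iota,
\]
and then select the vertex with probability $\eps R(x)/(1-\eps+\eps R(x))$, using fresh random bits. The reduction does not know which vertices are selected. But they are determined in polynomial time by $S$, the graph built so far and those bits, so each query can compute them. A slot contains at most $\lceil K/L\rceil$ selected vertices, all live. Hence $|R_U|\le Q^{|U|/3}$, and the lemma applies with $M_0=1$. At the end we permute the vertices uniformly.

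Under the null oracle the graph is $G(n,1/2)$. Under the planted oracle, compare with the ideal process in which an active vertex has edge density $1-\eps+\eps R$. By Bayes' rule, the ideal process can be described as follows. An active vertex is selected with probability $\eps$. A selected vertex is joined to all earlier selected vertices, and all other edges are fair bits. With probability at least $1-K(1-\eps)^{n^{1-o(1)}}\to1$, each part has exactly one selected vertex. After the permutation, the ideal graph is therefore within $o(1)$ of the planted clique model.

Given $S$ and any past, the actual density of $x$ is within $2n^{-2}$ in $L^1$ of the ideal density minus $\eps(R_{\le t}-1)$. The ideal density is at least $1/2$, and $\|R_{\le t}-1\|_2\le2^LQ^t\le n^{2c}$. So the squared Hellinger distance between the two conditional laws is $O(n^{-2}+\eps^2n^{4c})=o(1/n)$. The selection rule is the same in both processes. Multiplying Hellinger affinities over the $n$ steps shows that the processes are within $o(1)$ in total variation. Proposition~\ref{prp:oracle} concludes the proof.
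\end{proof}

\section{Other tests}

We finish by showing that both boundaries are attained. Neither test needs to know $\eps$, $\sigma$ or $v$.

\subsection{The covariance test}

\begin{prp}
For the problem \eqref{problem}, the test that rejects when the top eigenvalue of $\frac1n\sum_iX_iX_i^\top$ exceeds $1+5\sqrt{d/n}$ is asymptotically powerful when $\beta<(1-\delta)/2$.
\end{prp}

\begin{proof}
Under $\cH_0$, the top singular value of the data matrix is at most $\sqrt n+2\sqrt d$ with probability at least $1-e^{-d/2}$. Under $\cH_1$, the top eigenvalue is at least
\[
\frac1n\sum_i\ip{X_i}v^2=1+\eps(\sigma^2-1)+O_P(n^{-1/2}),
\]
and $\eps\gg\sqrt{d/n}$.
\end{proof}

\subsection{The extremes test}

\begin{prp}
Let $T=2+\sqrt{2\log(2en/d)}$. For the problem \eqref{problem}, the test that rejects when some signed sum of $d$ distinct observations has norm at least $dT$ is asymptotically powerful when $\beta<(1-\delta)(1-1/\sigma^2)$.
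\end{prp}

\begin{proof}
There are at most $(2en/d)^d$ such sums. Under $\cH_0$, Gaussian concentration bounds the probability that a given one has norm at least $dT$ by $e^{-d(T-1)^2/2}$. The level is therefore at most $e^{-d/2}$. Under $\cH_1$, the number of $i$ with $|\ip{X_i}v|\ge T$ is binomial with mean at least $n^{1-\beta-(1-\delta)/\sigma^2+o(1)}\gg d$. With probability tending to~1 there are $d$ such observations, and their sum, with the signs of $\ip{X_i}v$, has norm at least $dT$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abikn} D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz and V. Narayanan. Cryptography from planted graphs: security with logarithmic-size messages. \emph{TCC}, 2023.
\bibitem{aks} N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. \emph{Random Structures Algorithms}, 1998.
\bibitem{ah} E. Arias-Castro and R. Huang. The sparse variance contamination model. arXiv:1807.10785, 2018.
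\bibitem{bhhi} B. Barak, I. Haitner, D. Hofheinz and Y. Ishai. Bounded key-dependent message security. \emph{Eurocrypt}, 2010.
\bibitem{sos} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.}, 2019.
\bibitem{br} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{bb} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{brst} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem{cjj} T. T. Cai, X. J. Jeng and J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. \emph{J. R. Stat. Soc. B}, 2011.
\bibitem{tfhe} I. Chillotti, N. Gama, M. Georgieva and M. Izabach\`ene. TFHE: fast fully homomorphic encryption over the torus. \emph{J. Cryptology}, 2020.
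\bibitem{dkpp} I. Diakonikolas, S. Karmalkar, S. Pang and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.
\bibitem{dj} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 2004.
\bibitem{fhew} L. Ducas and D. Micciancio. FHEW: bootstrapping homomorphic encryption in less than a second. \emph{Eurocrypt}, 2015.
\bibitem{ds} L. Ducas and D. Stehl\'e. Sanitization of FHE ciphertexts. \emph{Eurocrypt}, 2016.
\bibitem{gentry} C. Gentry. Fully homomorphic encryption using ideal lattices. \emph{STOC}, 2009.
\bibitem{ghps} C. Gentry, S. Halevi, C. Peikert and N. Smart. Field switching in BGV-style homomorphic encryption. \emph{J. Comput. Secur.}, 2013.
\bibitem{gsw} C. Gentry, A. Sahai and B. Waters. Homomorphic encryption from learning with errors: conceptually-simpler, asymptotically-faster, attribute-based. \emph{Crypto}, 2013.
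\bibitem{gvv} A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
\bibitem{hjmr} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{hk} E. Hazan and R. Krauthgamer. How hard is it to approximate the best Nash equilibrium? \emph{SIAM J. Comput.}, 2011.
\bibitem{ingster} Y. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 1997.
\bibitem{jerrum} M. Jerrum. Large cliques elude the Metropolis process. \emph{Random Structures Algorithms}, 1992.
\bibitem{jp} A. Juels and M. Peinado. Hiding cliques for cryptographic security. \emph{Des. Codes Cryptogr.}, 2000.
\bibitem{lpr} V. Lyubashevsky, C. Peikert and O. Regev. On ideal lattices and learning with errors over rings. \emph{J. ACM}, 2013.
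\bibitem{mv} D. Micciancio and V. Vaikuntanathan. SoK: learning with errors, circular security, and fully homomorphic encryption. \emph{PKC}, 2024.
\bibitem{sv} N. Smart and F. Vercauteren. Fully homomorphic SIMD operations. \emph{Des. Codes Cryptogr.}, 2014.
\end{thebibliography}
\end{document}
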